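\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\tK}{\tilde K}
\newcommand{\tV}{\tilde V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{{\rm off}}

\begin{document}

\title{From Random Matrices to Coupled Chaotic Maps:\\
Universal Local Statistics of Lyapunov Exponents\\ for Hadamard Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akemann, Burda and Kieburg found that the Lyapunov exponents of $M\sim N$ Ginibre matrices of size $N$ behave locally like Dyson's Brownian motion started from a picket fence. They conjectured that this extends to a wide class of complex systems. We prove it for an explicit deterministic system without disorder. It consists of $N$ copies of one piecewise affine map, with full branches and sign-symmetric slopes of unequal size, coupled by a Hadamard matrix. Only the initial point is random. The underlying theorem concerns products of factors $UD_t$. Here $U$ is any fixed unitary matrix with entries of equal modulus, and $D_t$ is diagonal with independent random signs or phases and with moduli bounded above and below. For $N^{1-\delta}\le M\le N^{1+\delta}$, with a small $\delta>0$, the locally centred exponents follow isotropic Brownian motion, in the bulk and at both edges. For complex factors this yields the interpolating bulk and soft edge kernels when $M\sim N$, and the sine kernel in the bulk when $M$ is polynomially smaller within this range. At later polynomial times the spectrum is a picket fence. For the Sylvester--Hadamard matrix this persists to $M=\infty$, and we obtain the asymptotics of every gap of the Lyapunov spectrum.
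\end{abstract}

\section{Introduction}

Much of the interest in random matrix theory comes from the observation that its local statistics appear in systems which contain no randomness. For quantum spectra this is the conjecture of Bohigas, Giannoni and Schmit~\cite{BGS}. A classical chaotic system has a spectrum too, that of its Lyapunov exponents. Hanada, Shimada and Tezuka~\cite{HST} observed random matrix statistics in the finite-time exponents of systems with many degrees of freedom, and conjectured that this is general.

The solvable model for this question replaces the $M$ Jacobians along an orbit by independent $N\times N$ Ginibre matrices~\cite{FK,Newman}. Akemann, Burda and Kieburg~\cite{ABK,ABK2} and Liu, Wang and Wang~\cite{LWW} showed that the complex model has three regimes. The exponents have GUE statistics for $M\ll N$ and freeze into a picket fence for $M\gg N$. For $M\sim N$ new kernels appear. They coincide with those of Dyson's Brownian motion (BM) started from equidistant points~\cite{Johansson}, which also describes isotropic BM on the general linear group~\cite{JOC,IS}. It was conjectured in~\cite{ABK} that this picture holds for general products of operators, and in complex systems well beyond the model.

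Let us recall what is known in this direction. The critical edge statistics were proved for a class of unitarily invariant factors by Ahn~\cite{Ahn}, and both kernels were derived for the DMPK ensemble by Wang and Wolfs~\cite{WW}. The picket fence at infinite time is known for truncated unitary and Ginibre factors~\cite{AVP}. Without invariance, there are results on the global density for factors with independent entries~\cite{HJ}, and on the separation of the exponents of large transfer matrices~\cite{Drogin}. In these models each time step draws a full random matrix.

A network of $N$ coupled maps~\cite{Kaneko} is different. Its Jacobian is a \emph{fixed} coupling matrix times a \emph{diagonal} matrix of local slopes. However chaotic the orbit may be, only $N$ numbers are renewed in each step, whereas the Lyapunov vectors have of order $N^2$ coordinates. There is no rotational invariance and no Gaussian component. For Fourier and Hadamard matrices, asymptotic freeness results such as~\cite{TCSV,AF} concern global densities at fixed $M$. We know of no earlier result for these products on the scale of the level spacing.

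In the present work we determine their local statistics. In our simplest example each site chooses one of four slopes per step. This is already enough for the universal behaviour.

\section{Qualitative Discussion and Results}

Let $U$ be a unitary $N\times N$ matrix with $|U_{ab}|=N^{-1/2}$ for all $a,b$. We consider
\begin{equation}\label{eq:model}
Y=X_M\cdots X_1,\qquad X_t=UD_t,\qquad D_t=\diag\big(\ve_{t,a}\sqrt{w_{t,a}}\big)_{a=1}^N ,
\end{equation}
where all $w_{t,a}$ and $\ve_{t,a}$ are independent. The $w_{t,a}$ are copies of a fixed non-constant variable $w$ with values in a compact subset of $(0,\infty)$. The $\ve_{t,a}$ are copies of a variable $\ve$ with $|\ve|=1$ which has the same law as $-\ve$. We treat two cases:
\begin{itemize}
\item the \emph{real case} ($\iota=1$), where $U$ is real and $\ve=\pm1$;
\item the \emph{complex case} ($\iota=0$), where $\E\ve^2=0$.
\end{itemize}
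We speak of the \emph{group case} if, in addition, $\sqrt N U$ is the character table of a finite abelian group, and the law of $\ve$ is invariant under multiplication by the entries of this table. Examples are the Sylvester--Hadamard matrix with any $\ve$ as above, and the Fourier matrix with uniform phases.

Write $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for the eigenvalues of a positive matrix $A$. The finite-time Lyapunov exponents, in decreasing order, are $\lambda_j=\frac1{2M}\log\mu_j(Y^\dagger Y)$. For $p\in[0,1]$ define $s=s(p)>0$ and $\sigma^2(p)$ by
\begin{equation}\label{eq:s}
\E\,\frac{w-s}{(1-p)s+pw}=0,\qquad \sigma^2(p)=-\frac{s'(p)}{s(p)} .
\end{equation}
The first equation is the one Newman~\cite{Newman} found for isotropic products. The function $\sigma^2$ is smooth and positive on $[0,1]$, see~\eqref{eq:sigma}. Near the $j$th exponent the relevant time is
\[
\tau=\sigma^2(j/N)\,M/N .
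\]
Its inverse plays the role of the squared width-to-spacing ratio of~\cite{ABK}.

The universal object is isotropic BM on positive $k\times k$ matrices~\cite{NRW},
\begin{equation}\label{eq:BM}
d\Gamma=\Gamma^{1/2}\,dH\,\Gamma^{1/2},\qquad \Gamma(0)=1,\qquad
dH_{ab}\,dH_{cd}=(\delta_{ad}\delta_{bc}+\iota\,\delta_{ac}\delta_{bd})\,d\tau ,
\end{equation}
where $H$ is a real symmetric or complex Hermitian BM. We denote the solution by $\Gamma^{(k)}(\tau)$. In the complex case, the numbers $\tau^{-1}\log\mu_i(\Gamma^{(k)}(\tau))$ have, up to a deterministic shift, the law of the eigenvalues of
\begin{equation}\label{eq:DBM}
\diag(1,2,\ldots,k)+H(1/\tau),
\end{equation}
see~\cite{JOC,IS}. This is Dyson's BM started from a picket fence.

We unfold with respect to a local centre of mass. Given $j$ and a half-width $h$, let $I=\{1\le i\le N:|i-j|\le h\}$ and
\begin{equation}\label{eq:xi}
\xi_i(A)=\frac1\tau\Big(\frac1{|I|}\sum_{l\in I}\log\mu_l(A)-\log\mu_i(A)\Big),\qquad
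\xi(A)=\big(\xi_i(A)\big)_{i\in I,\ |i-j|\le h/2}.
\end{equation}
For $A=Y^\dagger Y$, the differences $\xi_{i+1}-\xi_i=2N(\lambda_i-\lambda_{i+1})/\sigma^2(j/N)$ are the unfolded level spacings. Our first main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that the following holds for all $N\ge N_0$, where $N_0$ depends only on the law of $w$. Let $h=\lceil N^{10\delta}\rceil$, $1\le j\le N$ and $N^{1-\delta}\le M\le N^{1+\delta}$. In the real and in the complex case,
\[
\big|\E F\big(\xi(Y^\dagger Y)\big)-\E F\big(\xi(\Gamma^{(N)}(\tau))\big)\big|\le N^{-\delta}
\]
for every $F$ with $|F|\le1$ that is $1$-Lipschitz for the maximum norm.
\end{theorem}

\begin{corollary}\label{cor:kernel}
Consider the complex case of Theorem~\ref{thm:main}, put $\xi_i=\xi_i(Y^\dagger Y)$ for $i\in I$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $j/N\to p\in(0,1)$ and $1/\tau\to a\in(0,\infty)$, the points $\xi_i$ converge in law to the determinantal process with the bulk kernel of~\cite{ABK},
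\[
K_{\rm bulk}(x,y)=\frac1\pi\operatorname{Re}\sum_{n\in\mathbb Z}
\frac{e^{-2\pi^2an(n-1)+i\pi(y+(2n-1)x)}}{2\pi an+i(y-x)} .
\]
\item[(ii)] If $j/N\to p\in(0,1)$ and $M\le N^{1-\kappa}$ for some $\kappa>0$, they converge to the sine process.
\item[(iii)] If $j=1$ and $\tau\to\gamma\in(0,\infty)$, the points $-\tau\xi_i$ converge, after a deterministic shift, to the critical soft edge process of Ginibre products with $M/N\to\gamma$~\cite{ABK,LWW}. The same holds for the points $\tau\xi_i$ if $j=N$.
\end{enumerate}
\end{corollary}

We write $X\prec b$, or $X=O_\prec(b)$, if $\|X\|_{L^q}\le N^\kappa b$ for all $q<\infty$, $\kappa>0$ and $N\ge N_0(q,\kappa)$. Such bounds are uniform in $U$, in all indices and in time. Our second main result describes late times.

\begin{theorem}\label{thm:fence}
Fix $C_0>1$ and let $N\le M\le N^{C_0}$. In the real and in the complex case, for all $j$,
\[
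\lambda_j=\tfrac12\log s(j/N)+O_\prec(N^{-1/2}),\qquad
\lambda_j-\lambda_{j+1}=\frac{\sigma^2(j/N)}{2N}\Big(1+O_\prec\big(N^{-1/2}+\sqrt{N/M}\big)\Big).
\]
In the group case this holds for all $M\ge N$, and for the Lyapunov exponents at $M=\infty$.
\end{theorem}

We now remove the randomness from the model. Let $f$ map each of finitely many intervals partitioning $[0,1]$ affinely onto $[0,1]$. Suppose that the slopes come in pairs of opposite sign and do not all have the same modulus. For a Hadamard matrix $\mathsf H$ with entries $\pm1$, define
\begin{equation}\label{eq:map}
\mathcal F:(\mathbb R/\mathbb Z)^N\to(\mathbb R/\mathbb Z)^N,\qquad
\mathcal F(x)_a=\sum_{b=1}^N\mathsf H_{ab}\,f(x_b)\mod 1 .
\end{equation}
The simplest example consists of two tents side by side, with slopes $3,-3,6,-6$. Then $s(p)/9$ is the positive root of $(1-p)x^2-(2-5p)x-4p$.

There is a complex version on $(\mathbb C/\mathbb Z[i])^N$. Cut the unit square into $8$ squares of side $1/4$ and $32$ of side $1/8$. Let $f$ map each of them onto the unit square by a complex affine map, using the four possible rotations equally often for each size. Our third main result covers both versions.

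\begin{theorem}\label{thm:dyn}
Let $x$ be distributed according to Lebesgue measure, which $\mathcal F$ preserves. Then Theorems~\ref{thm:main} and~\ref{thm:fence} hold for $Y=N^{-M/2}D\mathcal F^M(x)$, and Corollary~\ref{cor:kernel} holds for the complex version. If $\mathsf H$ is the Sylvester matrix, the statement for $M=\infty$ holds for almost every $x$.
\end{theorem}

\begin{proof}
If $x$ is uniform, the branches containing the $x_a$ are independent. Given these branches, $(f(x_a))_a$ is again uniform. The nonsingular integer matrix $\mathsf H$ preserves Lebesgue measure on the torus. Hence $\mathcal F(x)$ is uniform and independent of the branches of $x$. By induction, all slopes along the orbit are independent and identically distributed. Thus $Y$ has the law~\eqref{eq:model} with $U=\mathsf H/\sqrt N$.
\end{proof}

The rest of the paper treats~\eqref{eq:model}. We follow a block of $k$ consecutive Lyapunov vectors. In each step its Gram matrix receives a multiplicative kick of size $N^{-1/2}$, and we show that these kicks add up to~\eqref{eq:BM}. The difficulty lies in their mean. As $M\sim N$, its traceless part must be $o(1/N)$. Power counting gives only $N^{-1/2}$. Averaging over one layer of signs gives $1/N$, which is still large enough to deform the picket fence. We show that two further time steps reduce it to $kN^{-3/2}$.

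Some of our tools are standard. The variable $\theta$ below is the single-site $T$-matrix of the coherent potential approximation~\cite{Soven}. Lemma~\ref{lem:count} is a form of fluctuation averaging~\cite{EKY}. Lemma~\ref{lem:wick} uses Stein's method, and the final comparison uses Lindeberg's. For a fixed number of vectors and Gaussian factors, a diffusion limit of the Gram matrix appears in~\cite{LNR}.

\section{Unfolding and Reduction to a Block}

Fix a window $I=\{n_0,\ldots,n\}$ with $k\le N^{1/10}$ elements. Put $p=n/N$, $\bar p=1-p$, $s=s(p)$ and
\[
\theta=\frac{w-s}{\bar ps+pw},\qquad \phi=\sqrt{(1+\bar p\theta)(1-p\theta)},\qquad\text{so that}\quad
\frac ws=\frac{1+\bar p\theta}{1-p\theta}.
\]
Then $\E\theta=0$. The values of $\theta$ lie in a bounded interval $J\ni0$ on which $1+\bar p\theta$ and $1-p\theta$ are bounded away from $0$ and $\infty$, uniformly in $p$. Differentiating~\eqref{eq:s} gives
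\begin{equation}\label{eq:sigma}
\sigma^2(p)=\frac{m_2}{\E\phi^2},\qquad m_2=\E\theta^2,\qquad \E\phi^2=1-p\bar p\,m_2 .
\end{equation}

From now on $\theta,\phi,\ve$ also denote the diagonal matrices of one time step, and $W=\diag(w_a/s)$. We write $\diag A$ and $A^\off$ for the diagonal and off-diagonal parts of a matrix. Let $\cD$ be the convex set of Hermitian matrices $K=P-p$ with $0\le P\le1$. For $K\in\cD$ put
\[
R=(1+K\theta)^{-1},\qquad G=RK,\qquad T=\theta R,\qquad \tK=p\bar p\,\theta+\phi G\phi .
\]
The matrices $G$ and $T$ are Hermitian, and
\begin{equation}\label{eq:id}
R=1-G\theta=1-KT,\qquad T=\theta-\theta G\theta,\qquad G=K-KTK .
\end{equation}

To see the meaning of these objects, note that $1+K\theta=(1-P+PW)(1-p\theta)$. Hence
\[
\Sigma:=(1-p\theta)RP=P^{1/2}\big(1-P+P^{1/2}WP^{1/2}\big)^{-1}P^{1/2},\qquad
\tK+p=W^{1/2}\Sigma W^{1/2},
\]
where the last identity uses $RP=p+G(1-p\theta)$. It follows that $\|\Sigma\|\le C$ and $\tK\in\cD$. Also $\|R\|\le C$, because $(1-P+PW)^{-1}=1-\Sigma(W-1)$.

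Suppose now that $P$ is the projection onto a subspace $\mathcal E$. Then $\Sigma$ is the inverse of $PWP$ on $\mathcal E$, and $\tK+p$ is the projection onto $W^{1/2}\mathcal E$. The inverse adjoint of $W^{1/2}:\mathcal E\to W^{1/2}\mathcal E$ is $v\mapsto W^{1/2}\Sigma v=\phi Rv$. For $u,v\in\mathcal E$ we have $v^\dagger K=\bar pv^\dagger$, and therefore
\[
(\phi Rv)^\dagger(\phi Ru)=v^\dagger\Sigma u=v^\dagger(1-KT-pT)u=v^\dagger u-v^\dagger Tu .
\]

Let $Q$ and $Q'$ be Haar distributed real or complex isometries of sizes $N\times n$ and $n\times k$, independent of each other and of $Y$. Start from $K_1=QQ^\dagger-p$, $V_1=QQ'$ and $B_0=1$, and define
\begin{equation}\label{eq:rec}
\begin{aligned}
Z_t&=V_t^\dagger T_tV_t,& \tV_t&=\phi_tR_tV_t(1-Z_t)^{-1/2},& B_t&=(1-Z_t)^{1/2}B_{t-1},\\
K_{t+1}&=U\ve_t\tK_t\ve_t^\dagger U^\dagger,& V_{t+1}&=U\ve_t\tV_t,& \Gamma_t&=B_t^\dagger B_t .
\end{aligned}
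\end{equation}
Then $K_t+p$ is a projection of rank $n$, the columns of $V_t$ are orthonormal and lie in its range, and $c\le1-Z_t\le C$. Composing the inverse adjoints, we obtain
\begin{equation}\label{eq:block}
\Gamma_M=s^M\,Q'^\dagger\big(Q^\dagger Y^\dagger YQ\big)^{-1}Q' .
\end{equation}

Let $\cG_t$ be generated by $Q,Q',\theta_1,\ldots,\theta_t$ and $\ve_1,\ldots,\ve_{t-1}$, and let $\cG_0$ be trivial. Thus $\tK_t,\tV_t,B_t$ are $\cG_t$-measurable. Throughout, we take $t\le N^{C_0}$, except in the group case, where $t$ is arbitrary. The core of the paper is the following estimate, in which $\sigma^2=\sigma^2(j/N)$ for any $j\in I$.

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item[(a)] $o^\dagger Z_to'\prec N^{-1/2}$ for $\cG_{t-1}$-measurable unit vectors $o,o'$.
\item[(b)] For $t\ge2$ there is a random scalar $\gamma_t$ such that
\[
N\,\E\big[(Z_t)_{il}(Z_t)_{i'l'}\mid\cG_{t-1}\big]
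=\gamma_t\delta_{il}\delta_{i'l'}+\sigma^2(\delta_{il'}\delta_{li'}+\iota\,\delta_{ii'}\delta_{ll'})+O_\prec(N^{-1/2}).
\]
\item[(c)] For $t\ge4$ the traceless part $Z_t^\circ$ satisfies, entry by entry,
\[
\E[Z_t^\circ\mid\cG_{t-1}]\prec N^{-1},\qquad \E[Z_t^\circ\mid\cG_{t-3}]\prec kN^{-3/2}.
\]
\end{enumerate}
\end{proposition}

\section{A Single Scattering Step}

For a matrix or vector $A$, let $[A]$ denote $\sqrt N$ times the largest modulus of an entry. To \emph{freeze} a site means to give its variables arbitrary deterministic values, with $\theta_a\in J$ and $|\ve_a|\le1$. Put $\Phi_0(A)=\sum_a|A_{aa}|^2$ and $\Phi_q(A)=\sum_{ab}|A_{ab}|^q$.

\begin{lemma}\label{lem:local}
Let $K\in\cD$. If $\Phi=\Phi_q$ with $q\ge4$ even, or $\Phi=\Phi_0+\Phi_4$, then $\E\Phi(G)\le C_\Phi\Phi(K)$. Hence $[K]\prec1$ implies $[G]\prec1$, also when a bounded number of sites is frozen.
\end{lemma}

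\begin{proof}
Replace $\theta$ by $u\theta$ with $0\le u\le1$, and let $\partial_c$ be the derivative in the $c$th diagonal entry. Since $\E\theta_c=0$,
\[
\frac{d}{du}\E\Phi(G)=\sum_c\E[\theta_c\,\partial_c\Phi]\le C\,\E\sum_c\sup|\partial_c^2\Phi| ,
\]
where the supremum is over the value in $J$ of that entry. By Gronwall's lemma it suffices to bound the last sum by $C\Phi(G)$.

Changing the $c$th entry by $x$ replaces $G$ by $G-zGe_ce_c^\dagger G$, with $z=x/(1+xG_{cc})$. The factor $(1+xG_{cc})^{-1}$ is bounded, since it equals $1-xG'_{cc}$ for the new matrix $G'$. So $z$ and $z'(x)$ are bounded, and $|z''(x)|\le C|G_{cc}|$. With $f_c(z)=\Phi(G-zGe_ce_c^\dagger G)$ we get
\[
\sup|\partial_c^2\Phi|\le C\sup_{|z|\le C}|f_c''(z)|+C|G_{cc}||f_c'(0)| .
\]

Recall that $\|G\|\le C$. For $\Phi_q$, the first terms sum to at most
\[
C\sum_{abc}\big(|G_{ab}|^{q-2}|G_{ac}|^2+|G_{ac}|^q\big)|G_{cb}|^2
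\le C\sum_{abc}\big(|G_{ab}|^q+|G_{ac}|^q\big)|G_{cb}|^2\le C\Phi_q .
\]
For the second terms put $S_{ab}=|G_{ab}|^{q-2}G_{ab}$. They sum to at most
\[
C\sum_{ac}|G_{cc}||G_{ac}||(SG)_{ac}|
\le C\sum_a\Big(\sum_c|G_{cc}|^2|G_{ac}|^2\Big)^{1/2}\Big(\sum_b|G_{ab}|^q\Big)^{1-1/q}\le C\Phi_q ,
\]
by the inequalities of Cauchy--Schwarz, Young and Jensen. For $\Phi_0$, the two sums are bounded by $C\Phi_4$ and by $C\sum_{ac}|G_{cc}||G_{aa}||G_{ac}|^2\le C\Phi_0$.

The last claim follows by taking $q$ large, and from the rank one formula.
\end{proof}

\begin{lemma}\label{lem:prop}
We have $[K_t]\prec1$, and $[V_to]\prec1$ for every $\cG_{t-1}$-measurable unit vector $o$.
\end{lemma}

\begin{proof}
For $t=1$ these are standard properties of the Haar measure, with bounds $\log^2N$. For $t>1$ the second claim is Hoeffding's inequality for $\ve_{t-1}$.

For the first claim, split $\tK_t$ into its diagonal and off-diagonal parts. Since $\|\tK_t\|_{\rm HS}\le\sqrt N$, the Hanson--Wright inequality gives $[U\ve_t\tK_t^\off\ve_t^\dagger U^\dagger]\le\log^2N$. Here and below, the exceptional probability is at most $e^{-c\log^2N}$.

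An entry of $U(\diag\tK_t)U^\dagger$ equals $N^{-1}\tr(\Lambda\tK_t)$ with a diagonal unitary $\Lambda$. Changing one $\theta_{t,a}$ or one $\ve_{t-1,a}$ changes the projection $\tK_t+p$ by a matrix of rank at most $2$. So the entry changes by at most $2/N$. By McDiarmid's inequality,
\begin{equation}\label{eq:mcd}
\big[K_{t+1}-UmU^\dagger\big]\le2\log^2N ,
\end{equation}
where $m$ is the expectation of $\diag\tK_t$ over $\theta_t$. The same holds with the expectation over both $\theta_t$ and $\ve_{t-1}$. In either case $\tr m=0$.

In the group case we make the second choice. Multiplying $\ve_{t-1}$ by a character translates the indices of $K_t$. Hence $m$ is a multiple of the identity, and so $m=0$.

In general we make the first choice, and put $\Phi=\Phi_0+\Phi_4$. Since $|m_{aa}|\le C\,\E|G_{aa}|$, Lemma~\ref{lem:local} gives $\|m\|_{\rm HS}^2\le C\Phi(K_t)$. The matrix $UmU^\dagger$ has zero diagonal and satisfies $[UmU^\dagger]\le\|m\|_{\rm HS}$. Thus~\eqref{eq:mcd} yields
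\[
\Phi(K_{t+1})\le C\log^8N+C\,\Phi(K_t)^2/N .
\]
By induction and a union bound, $\Phi(K_t)\le2C\log^8N$ for all $t\le N^{C_0}$. Then~\eqref{eq:mcd} gives the claim.
\end{proof}

We shall differentiate with respect to $K$ and to the site variables. We let $\ve_a$ range over the unit disc, and extend the map $K_t\mapsto K_{t+1}$ by
\begin{equation}\label{eq:Kprime}
K'=U\big(\diag\tK+\ve\tK^\off\ve^\dagger\big)U^\dagger .
\end{equation}
This is real-affine in each $\ve_a$, so $K'\in\cD$.

Every derivative of every function below is bounded by a power of $N$ on its whole domain. For this reason, estimates proved for deterministic $K$ with $[K]\prec1$ carry over to random $K$ with $[K]\prec1$. We write $D^r$ for an $r$th derivative in $K$, along directions $\Delta_1,\ldots,\Delta_r$ with $[\Delta_i]\le1$, at a point $K\in\cD$ with $[K]\prec1$. We use three notions.
\begin{itemize}
\item A deterministic function $F(K)$ has \emph{size} $b$ if $D^rF\prec b$ for every $r\ge0$. It is \emph{tame} if it has size $1$. An array has \emph{total size} $b$ if its members have sizes that add up to $O(b)$.
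\item An array $(F_i)$ is \emph{tame in the mean} if the average of $|D^rF_i|$ over $i$ is $O_\prec(1)$ for every $r\ge0$. Here the directions are the same for all $i$.
\item A function $\zeta(K,\theta,\ve)$ of one time step is \emph{regular} if $\partial D^r\zeta\prec N^{-q/2}$ for every $r\ge0$ and every partial derivative $\partial$ that involves exactly $q\ge0$ distinct sites. This must also hold when a bounded number of sites is frozen.
\end{itemize}
Products of regular functions are regular. Below, $\eta_a$ stands for a bounded centred function of $(\theta_a,\ve_a)$, which may differ at each occurrence.

\begin{lemma}\label{lem:count}
Let $a_1,\ldots,a_f$ be sites, $\nu$ of which occur only once in this list. Let $\zeta_{\mathbf s}$ be regular for $\mathbf s\in\{1,\ldots,N\}^m$. Then the array of functions
\[
K\mapsto\E\big[\eta_{a_1}\cdots\eta_{a_f}\,\eta_{s_1}\cdots\eta_{s_m}\,\zeta_{\mathbf s}\big]
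\]
has total size $N^{(m-\nu)/2}$.
\end{lemma}

\begin{proof}
Suppose that $q$ sites occur exactly once among all $f+m$ indices. For each of them we may subtract from $\zeta_{\mathbf s}$ its value with the variables of that site set to zero, without changing the expectation. The resulting difference is an integral of a mixed derivative. So this member has size $N^{-q/2}$.

Now sum over $\mathbf s$ with a given pattern of coincidences. A class of $e$ equal indices $s_l$ that meets no $a_i$ contributes $N\cdot N^{-1/2}$ if $e=1$, and $N$ otherwise. Both are at most $N^{e/2}$. A class made of one $a_i$ and $e$ indices $s_l$ contributes at most $N^{(e-1)/2}$. Any other class contributes at most $1$.
\end{proof}

The proof bounds $D^r$ using the regularity estimates for the same $r$ only. For $f=0$ it also applies when a bounded number of sites is frozen, since an index at a frozen site has boundedly many values.

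\begin{lemma}\label{lem:reg}
Let $x,x'$ be deterministic with $[x],[x']\prec1$, and let $F$ be tame. Then
\[
\sqrt N\,G_{ab},\qquad \sqrt N\,(Rx)_a,\qquad \sqrt N\,x^\dagger Tx',\qquad \sqrt N\,K'_{ab},\qquad F(K')
\]
are regular. The array $\E[T_{a_1b_1}\cdots T_{a_rb_r}]$ has total size $N^{r/2}$.
\end{lemma}

\begin{proof}
Since $\partial G/\partial\theta_c=-Ge_ce_c^\dagger G$, Lemma~\ref{lem:local} gives the regularity estimates for $\sqrt NG_{ab}$ without $K$-derivatives. Insert $T_{ab}=\theta_a\delta_{ab}-\theta_aG_{ab}\theta_b$. By Lemma~\ref{lem:count} and the remark after it,
\begin{equation}\label{eq:l1}
\sum_{a_1,b_1,\ldots,a_r,b_r}\big|\E[T_{a_1b_1}\cdots T_{a_rb_r}]\big|\prec N^{r/2}.
\end{equation}

Call $x^\dagger T\Delta_1T\cdots\Delta_{r-1}Tx'$ a \emph{chain} if $[x],[x'],[\Delta_i]\prec1$. Its coefficients in front of the products of entries of $T$ are $O_\prec(N^{-(r+1)/2})$. Expanding its even moments and using~\eqref{eq:l1}, we find that every chain is $O_\prec(N^{-1/2})$.

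By~\eqref{eq:id}, $G_{ab}$ and $(Rx)_a$ are sums of a chain and an entry of $K$ or $x$. Derivatives in $K$ preserve this form, because $DT[\Delta]=-T\Delta T$. The site derivative $\partial T/\partial\theta_c=R^\dagger e_ce_c^\dagger R$ cuts a chain into two factors of the same form, and so gains $N^{-1/2}$. This proves the first three claims. The claim on the total size now follows as in~\eqref{eq:l1}.

Next we have
\[
K'_{ab}=\sum_\alpha U_{a\alpha}\bar U_{b\alpha}\big(p\bar p\,\theta_\alpha+\phi_\alpha^2G_{\alpha\alpha}\big)
+\sum_{\alpha\ne\beta}U_{a\alpha}\bar U_{b\beta}\,\ve_\alpha\bar\ve_\beta\,\phi_\alpha\phi_\beta\,G_{\alpha\beta}.
\]
Apply a derivative that involves $q$ sites. In the last sum, a term with $e$ of its indices among these sites is $O_\prec(N^{-3/2-(q-e)/2})$. As $G$ is independent of $\ve$, the sum over each other index costs only $N^{1/2}$, by Khinchine's inequality for linear and quadratic forms. The total is $O_\prec(N^{-1/2-q/2})$. The sum containing $G_{\alpha\alpha}$ obeys this bound in absolute value. The sum containing $\theta_\alpha$ obeys it by Hoeffding's inequality if $q=0$, and trivially otherwise. The claim for $F(K')$ follows from the chain rule.
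\end{proof}

Lemmas~\ref{lem:prop} and~\ref{lem:reg} prove Proposition~\ref{prop:key}(a). In particular, the entries of $(1-Z_t)^{\pm1/2}-1$ are $O_\prec(N^{-1/2})$. Hence the normalisation in~\eqref{eq:rec} is a small correction,
\begin{equation}\label{eq:norm}
[\tV_t-\phi_tR_tV_t]+[V_{t+1}-U\ve_t\phi_tR_tV_t]\prec kN^{-1/2}.
\end{equation}
We also obtain
\begin{equation}\label{eq:good}
[\tK_t^\off]+[U(\diag\tK_t)U^\dagger]+[\tV_t]\prec1 .
\end{equation}

\section{Diffusion and Drift}

We first average over one layer of signs. Condition on $\cG_{t-1}$, and write $\tK,\tV,\ve$ for $\tK_{t-1},\tV_{t-1},\ve_{t-1}$, and $K,V$ for $K_t,V_t$. Put $y_\alpha=Ue_\alpha$ and $O=\ve\tK^\off\ve^\dagger$. Let $\partial_\alpha$ be the derivative at $x=1$ under the substitution $\ve_\alpha\to x\ve_\alpha$ in~\eqref{eq:Kprime}. For $\alpha\ne\beta$,
\[
\Delta_\alpha:=\partial_\alpha K=U(e_\alpha e_\alpha^\dagger O+Oe_\alpha e_\alpha^\dagger)U^\dagger,\qquad
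\Delta_{\alpha\beta}:=\partial_\alpha\partial_\beta K=O_{\alpha\beta}y_\alpha y_\beta^\dagger+O_{\beta\alpha}y_\beta y_\alpha^\dagger .
\]
For every deterministic unit vector $c$ we have
\begin{equation}\label{eq:dirs}
\Big[\sum_\alpha c_\alpha\ve_\alpha^{\pm1}\Delta_\alpha\Big]\prec N^{-1/2},\qquad
[\Delta_\alpha]\prec N^{-1/2},\qquad [\Delta_{\alpha\beta}]\prec N^{-1}.
\end{equation}
To prove the first bound, condition on all $\ve_\alpha^2$. Each entry is then a linear form in the remaining independent signs. Its coefficient vector has norm $O(1/N)$, because $\|\tK^\off\|\le2$. So Hoeffding's inequality applies. The second bound is a special case, and the third follows from~\eqref{eq:good}.

\begin{lemma}\label{lem:wick}
Let $F$ be tame, and let $\mathsf m$ be a monomial of bounded degree in the entries of $\sqrt NV$ and their conjugates. Then
\[
\E_\ve[\mathsf m\,F(K)]=\langle\mathsf m\rangle\,\E_\ve F(K)+O_\prec(N^{-1/2}),
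\]
where $\langle\mathsf m\rangle$ is given by Wick's rule with the covariances of these entries.
\end{lemma}

\begin{proof}
Write $\mathsf m=\zeta\,\mathsf m'$, where $\zeta=\sum_\alpha c_\alpha\ve_\alpha^{\pm1}$ is one factor. Here $c$ is a unit vector with $[c]\prec1$. Flipping the sign of $\ve_\alpha$ changes $\mathsf m'F$ by $-2\partial_\alpha(\mathsf m'F)+O_\prec(N^{-1})$. Hence
\[
\E[\zeta\,\mathsf m'F]=\E\sum_\alpha c_\alpha\ve_\alpha^{\pm1}\partial_\alpha(\mathsf m'F)+O_\prec(N^{-1/2}).
\]
The derivatives of $F$ add up to $O_\prec(N^{-1/2})$ by~\eqref{eq:dirs}. For a factor $\zeta'$ of $\mathsf m'$, the sum $\sum_\alpha c_\alpha\ve_\alpha^{\pm1}\partial_\alpha\zeta'$ has independent terms $O_\prec(1/N)$. So it equals $\E[\zeta\zeta']+O_\prec(N^{-1/2})$. Induction on the degree finishes the proof.
\end{proof}

For $v=U\ve\tilde v$ and $u=U\ve\tilde u$ with $[\tilde v],[\tilde u]\prec1$, the covariance is
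\begin{equation}\label{eq:E}
N\,\E_\ve[\bar v_au_b]=E_{ba},\qquad E_{aa}=\tilde v^\dagger\tilde u,\qquad
\frac1{N^2}\sum_{a,b}|E_{ba}|\prec N^{-1/2}.
\end{equation}
Indeed $E=NU\diag(\bar{\tilde v}_\alpha\tilde u_\alpha)U^\dagger$ has operator norm $O_\prec(1)$. In the complex case $\E_\ve[v_au_b]=0$.

\begin{proof}[Proof of Proposition~\ref{prop:key}(b)]
The left side equals
\[
\frac1N\sum_{abcd}\E_\ve\Big[N^2\,\bar V_{ai}V_{bl}\bar V_{ci'}V_{dl'}\ \E_\theta[T_{ab}T_{cd}]\Big].
\]
The array $\E_\theta[T_{ab}T_{cd}]$ has total size $N$. So Lemma~\ref{lem:wick} applies, with a total error $O_\prec(N^{-1/2})$.

If two of the four indices are fixed and distinct, Lemma~\ref{lem:count} shows that the sum of $|\E_\theta[T_{ab}T_{cd}]|$ over the other two is $O_\prec(1/N)$. By~\eqref{eq:E}, the Wick terms that contain an off-diagonal entry of some $E$ therefore add up to $O_\prec(N^{-1/2})$. The remaining terms give the claimed formula with $\gamma_t=N^{-1}\E(\tr T)^2$, and with $N^{-1}\E\tr T^2$ in place of $\sigma^2$.

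Put $g=N^{-1}\sum_{a\ne b}\E_\theta|G_{ab}|^2$. By regularity, in $\E_\theta[\theta_a^2\theta_b^2|G_{ab}|^2]$ and $\E_\theta[\phi_a^2\phi_b^2|G_{ab}|^2]$ the site factors can be replaced by their means, at the cost $O_\prec(N^{-3/2})$. Since $\tK_t+p$ is a projection of rank $pN$, we get, up to $O_\prec(N^{-1/2})$,
\[
p\bar p=\tfrac1N\tr\tK_t^2=(p\bar p)^2m_2+(\E\phi^2)^2g,\qquad \tfrac1N\E_\theta\tr T^2=m_2+m_2^2\,g .
\]
By~\eqref{eq:sigma}, the first equation gives $g=p\bar p/\E\phi^2$, and the second then gives $\sigma^2(p)$. Finally $\sigma^2(p)=\sigma^2(j/N)+O(k/N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}(c)]
It suffices to estimate $o^\dagger Z_to'$ for deterministic orthonormal $o,o'$ with at most two nonzero entries. Put $v=Vo$, $u=Vo'$, $\tilde v=\tV o$ and $\tilde u=\tV o'$. Then
\begin{equation}\label{eq:orth}
\tilde v^\dagger\tilde u=0,\qquad \tilde v^\dagger\tK\tilde u=0 .
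\end{equation}
Let $A(K)=\E_\theta T$. By~\eqref{eq:id} and Lemma~\ref{lem:count}, $A_{aa}$ has size $N^{-1/2}$, and $A_{ab}$ has size $N^{-3/2}$ for $a\ne b$. We have
\begin{equation}\label{eq:drift}
\E[o^\dagger Z_to'\mid\cG_{t-1}]=\sum_{\alpha,\beta}\bar{\tilde v}_\alpha\tilde u_\beta\,
\E_\ve\big[\bar\ve_\alpha\ve_\beta\,y_\alpha^\dagger A(K)y_\beta\big].
\end{equation}
We shall use twice that, for any matrix $S$,
\begin{equation}\label{eq:pars}
\frac1N\sum_\alpha\Big|y_\alpha^\dagger Sy_\alpha-\frac1N\tr S\Big|\le N^{-1/2}\|S^\off\|_{\rm HS}.
\end{equation}
This holds because the expression inside the modulus equals $(U^\dagger S^\off U)_{\alpha\alpha}$.

\emph{Step 1: the terms $\alpha=\beta$.} By~\eqref{eq:orth} they sum to $N^{-1}\sum_\alpha\bar{\tilde v}_\alpha\tilde u_\alpha\,\E_\ve F_\alpha(K)$, where
\[
F_\alpha=N\,y_\alpha^\dagger Ay_\alpha-\tr A .
\]
Apply~\eqref{eq:pars} to $A$ and its derivatives. This shows that $(F_\alpha)$ is tame in the mean.

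\emph{Step 2: the terms $\alpha\ne\beta$.} Let $F$ be tame. Let $g(x,x')=\E_\ve[\bar\ve_\alpha\ve_\beta F(K)]$, with $K$ evaluated at $x\ve_\alpha$ and $x'\ve_\beta$. This function is odd in each variable on $[-1,1]^2$. By~\eqref{eq:dirs}, its fourth derivatives are $O_\prec(N^{-2})$. Hence $g(1,1)=\partial_x\partial_{x'}g(1,1)+O_\prec(N^{-2})$, that is,
\[
\E_\ve[\bar\ve_\alpha\ve_\beta F]
=\E_\ve\Big[\bar\ve_\alpha\ve_\beta\big(DF[\Delta_{\alpha\beta}]+D^2F[\Delta_\alpha,\Delta_\beta]\big)\Big]+O_\prec(N^{-2}).
\]
Multiply by $c_\alpha c'_\beta$, where $c_\alpha=\sqrt N\,\overline{U_{a\alpha}\tilde v_\alpha}$ and $c'_\beta=\sqrt N\,U_{b\beta}\tilde u_\beta$ are unit vectors, and sum over $\alpha\ne\beta$. The errors add up to $O_\prec(1/N)$. So do the terms with $D^2F$. Indeed, the first bound in~\eqref{eq:dirs} applies to their sum over all $\alpha,\beta$, and the second bound to the terms $\alpha=\beta$.

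We use this for each entry $A_{ab}$. Since $A$ has total size $N^{1/2}$, the total error in~\eqref{eq:drift} is $O_\prec(N^{-3/2})$. Put $\hat T=U^\dagger TU$. Since $DA[\Delta]=-\E_\theta[T\Delta T]$, the terms $\alpha\ne\beta$ of~\eqref{eq:drift} equal
\[
-\sum_{\alpha\ne\beta}\bar{\tilde v}_\alpha\tilde u_\beta\,
\E\Big[\tK_{\alpha\beta}\hat T_{\alpha\alpha}\hat T_{\beta\beta}
+\bar\ve_\alpha^2\ve_\beta^2\,\tK_{\beta\alpha}\hat T_{\alpha\beta}^2\Big]+O_\prec(N^{-3/2}).
\]
The function $N\E_\theta\hat T_{\alpha\beta}^2$ is tame by Lemma~\ref{lem:reg}. In the complex case, $\bar\ve_\alpha^2$ and $\ve_\beta^2$ are centred. Subtracting the values at $\ve_\alpha=0$ and at $\ve_\beta=0$ then gains a factor $1/N$, by~\eqref{eq:dirs}. So in that case the second term contributes $O_\prec(N^{-3/2})$. In both cases we are left with
\[
-\frac1N\sum_{\alpha\ne\beta}\bar{\tilde v}_\alpha\tK_{\alpha\beta}\tilde u_\beta\,\E_\ve C_{\alpha\beta}(K),\qquad
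C_{\alpha\beta}=N\,\E_\theta\big[\hat T_{\alpha\alpha}\hat T_{\beta\beta}+\iota\,|\hat T_{\alpha\beta}|^2\big].
\]

\emph{Step 3: $C_{\alpha\beta}$ is almost constant.} For fixed $\alpha$ we have $C_{\alpha\beta}=y_\beta^\dagger Sy_\beta$, where $S=N\E_\theta[\hat T_{\alpha\alpha}T+\iota\,Ty_\alpha y_\alpha^\dagger T]$. For $b\ne d$,
\[
S_{bd}=\E_\theta\Big[\theta_b\theta_d\,N\big(-\hat T_{\alpha\alpha}G_{bd}+\iota\,(Ry_\alpha)_b\overline{(Ry_\alpha)_d}\big)\Big],
\]
which has size $1/N$ by Lemmas~\ref{lem:count} and~\ref{lem:reg}. By~\eqref{eq:pars}, $\sqrt N$ times the deviation of $C_{\alpha\beta}$ from its row average is tame in the mean. As $C_{\alpha\beta}=C_{\beta\alpha}$, the same holds for column averages. So, with the tame function $\bar C=N^{-2}\sum_{\alpha\beta}C_{\alpha\beta}$, the array $\sqrt N(C_{\alpha\beta}-\bar C)$ is tame in the mean.

For the constant part we use the second identity in~\eqref{eq:orth}. Altogether,
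\begin{equation}\label{eq:b}
\begin{split}
&N\,\E[o^\dagger Z_to'\mid\cG_{t-1}]=\E_\ve\,\mathfrak b(\tilde v,\tilde u)+O_\prec(N^{-1/2}),\\
&\mathfrak b(\tilde v,\tilde u)=\sum_\alpha\bar{\tilde v}_\alpha\tilde u_\alpha\big(F_\alpha+\bar C\tK_{\alpha\alpha}\big)
-\sum_{\alpha\ne\beta}\bar{\tilde v}_\alpha\tK_{\alpha\beta}\tilde u_\beta\,\big(C_{\alpha\beta}-\bar C\big).
\end{split}
\end{equation}
Both sums are $O_\prec([\tilde v][\tilde u])$ even when their terms are replaced by absolute values. This proves the first bound in (c).

\emph{Step 4: two more time steps.} We regard $\tK=\tK_{t-1}$ and $K=K_t$ as functions of $K_{t-1}$ and of the variables of step $t-1$. Define a matrix $\mathcal B(K_{t-1})$ by
\[
x^\dagger\mathcal Bx'=\E_{\theta_{t-1},\ve_{t-1}}\,\mathfrak b(\phi Rx,\phi Rx').
\]
For $[x],[x']\le1$ this function is tame. Indeed, by Lemma~\ref{lem:reg}, all $K_{t-1}$-derivatives of $\sqrt N(\phi Rx)_\alpha$, $\tK_{\alpha\alpha}$, $\sqrt N\tK_{\alpha\beta}$ and $\sqrt N(K_t)_{ab}$ are $O_\prec(1)$. The chain rule differentiates $F_\alpha$ and $C_{\alpha\beta}$ in directions that do not depend on $\alpha,\beta$, so tameness in the mean suffices.

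In particular, the functions $y_\alpha^\dagger\mathcal By_\beta$ are tame. We go back one more step. With $L=\ve\phi R$ taken at step $t-2$, put
\[
\mathcal B^\flat_{ab}(K_{t-2})=\sum_{\alpha,\beta}\E_{\theta_{t-2},\ve_{t-2}}
\big[\bar L_{\alpha a}L_{\beta b}\;y_\alpha^\dagger\mathcal B(K_{t-1})y_\beta\big].
\]
The last factor is regular by Lemma~\ref{lem:reg}. Moreover $L_{\beta b}=\ve_b\phi_b\delta_{\beta b}-\ve_\beta\phi_\beta G_{\beta b}\theta_b$, and the factors $\ve\phi$ and $\theta$ are centred. Thus each index carries a centred factor, and each summed index also carries a factor $N^{-1/2}$ from $G$. By Lemma~\ref{lem:count}, $\mathcal B^\flat_{aa}$ has size $1$, and $\mathcal B^\flat_{ab}$ has size $1/N$ for $a\ne b$.

Now put $v=V_{t-2}o$ and $u=V_{t-2}o'$. From~\eqref{eq:b} and two applications of~\eqref{eq:norm},
\[
N\,\E[o^\dagger Z_to'\mid\cG_{t-3}]
=\frac1N\sum_{a,b}\E_{\ve_{t-3}}\big[N\bar v_au_b\,\mathcal B^\flat_{ab}(K_{t-2})\big]+O_\prec(kN^{-1/2}).
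\]
By Lemma~\ref{lem:wick}, the sum equals $N^{-1}\sum_{ab}E_{ba}\,\E\mathcal B^\flat_{ab}+O_\prec(N^{-1/2})$. By~\eqref{eq:E}, the diagonal terms vanish and the others add up to $O_\prec(N^{-1/2})$.
\end{proof}

\section{Picket Fence Statistics}

For a function $\Psi$ on positive $k\times k$ matrices and an invertible $B$, put $g_B(S)=\Psi(B^\dagger SB)$. The generator of~\eqref{eq:BM} is
\[
\cL\Psi(B^\dagger B)=\tfrac12\,\E\,g_B''(1)[H(1),H(1)].
\]
In expressions $k^C$ below, $C$ is an absolute constant.

\begin{lemma}\label{lem:gen}
Suppose that $\Psi(c\Gamma)=\Psi(\Gamma)$ for $c>0$, and that the first three derivatives of $g_B$ at $1$ are bounded by $\Lambda$ for all $B$. Then, for $t\ge4$,
\[
\E\Big[\Psi(\Gamma_t)-\Psi(\Gamma_{t-1})-\frac{\sigma^2}N\cL\Psi(\Gamma_{t-1})\ \Big|\ \cG_{t-3}\Big]\prec\Lambda k^CN^{-3/2}.
\]
\end{lemma}

\begin{proof}
Since $B$ is arbitrary, the derivative bounds extend to $c\le S\le C$. Expand $\Psi(\Gamma_t)=g_{B_{t-1}}(1-Z_t)$ to second order. Proposition~\ref{prop:key}(a) bounds the remainder.

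Scale invariance gives $g_B'(1)[1]=0$ and $g_B''(1)[1,1]=0$. So $\gamma_t$ drops out, and by part (b) the second order term gives $\sigma^2\cL\Psi/N$. The first order term is $-g'_{B_{t-1}}(1)[Z_t^\circ]$. Condition it on $\cG_{t-1}$, and then replace $B_{t-1}$ by $B_{t-3}$. As $\|B_{t-1}B_{t-3}^{-1}-1\|\prec kN^{-1/2}$, the first bound in (c) shows that this costs $O_\prec(\Lambda k^CN^{-3/2})$. The second bound in (c) finishes the proof.
\end{proof}

The next lemma recovers the spectrum of $Y$ from~\eqref{eq:block}. We write $A_{[i]}$ for the upper left $i\times i$ corner of $A$.

\begin{lemma}\label{lem:comp}
Let $A$ be a deterministic positive matrix of size $m\le N$, and let $Q$ be a Haar isometry of size $m\times n$. For $i\le n$,
\[
\log\mu_i(Q^\dagger AQ)=\log\mu_i(A)+O_\prec(1).
\]
If moreover $\mu_{l+\ell}(A)\le e^{-N^c}\mu_l(A)$ for all $l$, with a fixed $c>0$, then
\[
\log\mu_i(Q^\dagger AQ)=\log\mu_i(A)+\log\frac{n-i+1}{m-i+1}+O_\prec\Big(\sqrt{\frac{\ell}{n-i+1}}\Big).
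\]
\end{lemma}

\begin{proof}
Take $A=\diag(\mu_1,\ldots,\mu_m)$, and put $\Pi=QQ^\dagger$ and $\mu'_i=\mu_i(Q^\dagger AQ)$. By interlacing,
\begin{equation}\label{eq:inter}
\mu_i^{-1/2}\le\mu_i'^{-1/2}\le\big\|A_{[i]}^{-1/2}\,\Pi_{[i]}^{-1/2}\big\| .
\end{equation}
Write $Q=X(X^\dagger X)^{-1/2}$ with $X$ Gaussian. The smallest singular value of an $n\times n$ standard Gaussian matrix is below $x$ with probability at most $Cx\sqrt n$~\cite{Edelman}. Hence $\log\|\Pi_{[i]}^{-1}\|\prec1$, which proves the first claim. For the second we may therefore assume that $\ell\le N^{-\kappa}(n-i+1)$, with $\kappa>0$ arbitrarily small.

Let $\Pi^{(r)}$ be the projection onto those vectors in the range of $\Pi$ whose first $r$ coordinates vanish. It is the Schur complement of $\Pi_{[r]}$ in $\Pi$, and it is a Haar projection of rank $n-r$ in dimension $m-r$. By the usual bounds for Gaussian matrices, each of its principal submatrices of size at most $\ell$ equals
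\[
\frac{n-r}{m-r}\Big(1+O_\prec\big(\sqrt{\ell/(n-r)}\big)\Big)
\]
in operator norm.

For the upper bound take $r=i-1$. By the min-max principle, $\mu'_i$ is at most $\mu_{i+\ell}$ plus $\mu_i$ times the norm of the submatrix of $\Pi^{(r)}$ with indices $i,\ldots,i+\ell-1$.

For the lower bound take $r=\max(i-\ell,0)$, and split the rows in~\eqref{eq:inter} after the $r$th. The first $r$ rows contribute at most $\mu_r^{-1/2}\|\Pi_{[i]}^{-1}\|^{1/2}$, which is negligible. The others contribute at most $\mu_i^{-1/2}$ times the square root of the norm of the lower right corner of $\Pi_{[i]}^{-1}$. This corner is the inverse of the submatrix of $\Pi^{(r)}$ with indices $r+1,\ldots,i$.
\end{proof}

Applying the first claim twice to~\eqref{eq:block}, we get
\begin{equation}\label{eq:crude}
\log\mu_{n+1-i}(\Gamma_M)=M\log s-2M\lambda_i+O_\prec(1),\qquad i\in I .
\end{equation}

\begin{lemma}\label{lem:rigid}
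For $i,l\in I$,
\[
2M(\lambda_i-\lambda_l)=\tau(l-i)+O_\prec\big(1+\sqrt\tau+\tau k^CN^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\rho_i(\Gamma)=\log\det\Gamma_{[i]}-\log\det\Gamma_{[i-1]}=-\log(\Gamma_{[i]}^{-1})_{ii}$. The law of $\Gamma_M$ is invariant under conjugation. So two applications of Lemma~\ref{lem:comp} give $\rho_i(\Gamma_M)=\log\mu_i(\Gamma_M)+O_\prec(1)$.

The function $\Psi=\rho_i-\rho_l$ satisfies the assumptions of Lemma~\ref{lem:gen} with $\Lambda\le Ck^C$. From $\cL\log\det\Gamma_{[i]}=-(i^2+\iota i)/2$ we get $\cL\Psi=l-i$.

Let $o$ be the $i$th Gram--Schmidt vector of the columns of $B_{t-1}$. Then
\[
\rho_i(\Gamma_t)-\rho_i(\Gamma_{t-1})=-o^\dagger Z_to+O(\|Z_t\|^2)\prec N^{-1/2}.
\]
Subtract from the increments of $\Psi$ their conditional expectations given $\cG_{t-3}$. Sorted by $t$ modulo $3$, the results form three martingales. By Burkholder's inequality their sum is $O_\prec(\sqrt{M/N})$. The conditional expectations are given by Lemma~\ref{lem:gen}. Now use~\eqref{eq:crude}.
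\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fence}]
For the spacing, take $I=\{j,j+1\}$ in Lemma~\ref{lem:rigid}. For the position, take $I=\{j\}$ in~\eqref{eq:crude}, and note that $\log\Gamma_M=\sum_t\log(1-Z_t)\prec MN^{-1/2}$. In the group case the bounds are uniform in $M$. For fixed $N$, the finite-time exponents converge almost surely to constants as $M\to\infty$. So the bounds pass to the limit by Fatou's lemma.
\end{proof}

\section{Bulk and Soft Edge Statistics}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=\{n_0,\ldots,n\}$ be the window in~\eqref{eq:xi}, so that $h<k\le2h+1$.

\emph{The block is Brownian.} Let $\Psi$ be scale invariant with $|\Psi|\le1$, and suppose that it is a $(2/\tau)$-Lipschitz function of the logarithms of the eigenvalues. Let $\mathsf W$ be the empirical covariance matrix of $k^3$ standard Gaussian vectors in dimension $k$. Define
\[
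\mathcal W\Psi(B^\dagger B)=\E\,\Psi(B^\dagger\mathsf WB),\qquad
\mathcal P_u\Psi(B^\dagger B)=\E\,\Psi\big(B^\dagger\Gamma^{(k)}(u)B\big).
\]
Since $\E\|\log\mathsf W\|\le C/k$, we have $|\mathcal W\Psi-\Psi|\le C/(\tau k)$.

Both operators are convolutions with measures on $GL_k$ that are invariant under rotations on both sides. Such measures are invariant under taking adjoints, which reverses products. Hence they commute. Put $\Psi_u=\mathcal P_u\mathcal W\Psi=\mathcal W\mathcal P_u\Psi$.

The first expression gives $\partial_u\Psi_u=\cL\Psi_u$. By the second, $\Psi_u(B^\dagger SB)$ is the expectation of a bounded function of $k^3$ Gaussian vectors with covariance $S$. Differentiating their density, we see that its first four derivatives at $S=1$ are at most $k^C$.

With $b=\sigma^2/N$ we thus have $\Psi_{u+b}=\Psi_u+b\,\cL\Psi_u+O(k^CN^{-2})$. By Lemma~\ref{lem:gen},
\[
\E\Psi_{(M-t)b}(\Gamma_t)-\E\Psi_{(M-t+1)b}(\Gamma_{t-1})\prec k^CN^{-3/2}\qquad(t\ge4).
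\]
The first three steps contribute $O_\prec(k^CN^{-1/2})$. Summing over $t$,
\begin{equation}\label{eq:lind}
\E\Psi(\Gamma_M)-\E\Psi\big(\Gamma^{(k)}(\tau)\big)\prec k^CN^{\delta-1/2}+\frac1{\tau k}.
\end{equation}

\emph{The block determines the spectrum.} Put $\ell=\lceil N^{2\delta}\rceil$, so that $\tau\ell\ge cN^\delta$. Apply Lemma~\ref{lem:rigid} to all windows of $\ell+1$ indices. With overwhelming probability, $Y^\dagger Y$ then satisfies the separation hypothesis of Lemma~\ref{lem:comp}, with $c=\delta/2$. By the first part of that lemma, so does $(Q^\dagger Y^\dagger YQ)^{-1}$.

We can therefore apply the second part to both compressions in~\eqref{eq:block}. For $i\in I$ this gives
\[
\log\mu_{n+1-i}(\Gamma_M)=M\log s-\log\mu_i(Y^\dagger Y)+d_i+e_i,\qquad
d_i=\log\frac{(N-i+1)(i-n_0+1)}{(n-i+1)\,i},
\]
where $e_i\prec\sqrt{\ell/(n-i+1)}+\sqrt{\ell/(i-n_0+1)}$. The first error is absent if $n=N$, and the second if $n_0=1$, since the corresponding isometry is then unitary. Hence $e_i\prec\sqrt{\ell/h}$ for $|i-j|\le h/2$. The same bound holds for the average of $e_i$ over $I$. With $\bar d$ the average of $d_i$ over $I$, we conclude that
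\begin{equation}\label{eq:read}
\tau\,\xi_i(Y^\dagger Y)=\log\mu_{n+1-i}(\Gamma_M)-\frac1k\log\det\Gamma_M-(d_i-\bar d)+O_\prec\big(\sqrt{\ell/h}\big).
\end{equation}

\emph{The same holds for isotropic BM.} By It\^o's formula, a compression of~\eqref{eq:BM} again solves~\eqref{eq:BM}. So does the inverse, after multiplication by a deterministic scalar. Therefore $Q'^\dagger(Q^\dagger\Gamma^{(N)}(\tau)Q)^{-1}Q'$ has the law of a constant multiple of $\Gamma^{(k)}(\tau)$. Lemma~\ref{lem:rigid} holds with the same proof, since $\rho_i-\rho_l$ is now $(l-i)\tau$ plus a martingale with quadratic variation $O(\tau)$. So~\eqref{eq:read} holds for $\xi(\Gamma^{(N)}(\tau))$, with the same $d_i$, and with $\Gamma^{(k)}(\tau)$ in place of $\Gamma_M$.

Let $\Psi$ be $F$ evaluated at $1/\tau$ times the main term of~\eqref{eq:read}. Then~\eqref{eq:lind} bounds the difference in the theorem by
\[
O_\prec\Big(k^CN^{\delta-1/2}+\frac1{\tau k}+\frac1\tau\sqrt{\frac\ell h}\Big).
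\]
This is $O_\prec(N^{-3\delta})$ if $\delta$ is a small enough absolute constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
In the bulk, $d_i-\bar d=O(h^{-1/2})$ for $|i-j|\le\sqrt h$. For $j=1$ or $j=N$, the numbers $d_i$ are constant on that range up to the same error. By Lemma~\ref{lem:rigid}, the points with other indices leave every compact set. The variable $(\tau k)^{-1}\log\det\Gamma^{(k)}(\tau)$ has variance $1/(\tau k)$, which tends to zero.

By~\eqref{eq:lind} and~\eqref{eq:read}, it therefore remains to know the local limits of~\eqref{eq:DBM} as $k\to\infty$. Its law is symmetric about its centre, and its limits are known:
\begin{itemize}
\item At the centre, for $1/\tau\to a\in(0,\infty)$, the limit is the process with kernel $K_{\rm bulk}$. This is due to Johansson~\cite{Johansson}; see~\cite{ABK} for the form used here.
\item At the centre, for $k^c\le1/\tau\le k^{1-c}$, the limit is the sine process~\cite{CNV}.
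\item At the upper edge, for $\tau\to\gamma\in(0,\infty)$, the shifted points $\log\mu_i(\Gamma^{(k)}(\tau))$ converge to the critical soft edge process~\cite{ABK2,Ahn}.\qedhere
\end{itemize}
\end{proof}

\section{Conclusions}

The transition from chaotic to picket fence statistics does not require isotropy or a fully random Jacobian. It occurs in a network of identical piecewise affine maps with a fixed Hadamard coupling. After unfolding, the local map enters only through the time $\tau$, and the choice of the Hadamard matrix does not enter at all. The same function $\sigma^2$ gives the local diffusion constant and the slope of the global Lyapunov spectrum. This explains why a single parameter suffices. Since the factors have bounded inverses, both edges are soft, in contrast to Ginibre products.

The term $\gamma_t$ in Proposition~\ref{prop:key} moves all exponents of a window together. We have removed this collective mode by centring, and have not determined its law. Our comparison also does not reach times much shorter than $N^{1-\delta}$. Other natural next steps are smooth local maps, whose slopes are correlated in time, and Hamiltonian systems.

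\end{document}
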